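# Restarted BFGS on a Smoothed k-th Power Penalty Function: Complexity Bounds for Nonconvex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of quasi-Newton steps in a smoothing method for nonconvex programs with $m$ inequality constraints. The inner solver is the ordinary BFGS method, restarted from the identity every $T>m$ steps, with Wolfe steps that do not jump over a rise of the function. We prove that such a cycle of steps overcomes the ill-conditioning of a suitably smoothed $k$-th power penalty function, for every $k>0$. Under Lipschitz gradients, a uniform Mangasarian–Fromovitz condition and suitable parameters, a feasible $\varepsilon$-KKT point is found in $O(\varepsilon^{-2})$ steps. This order is optimal already for unconstrained problems. The count falls to $O(\log(1/\varepsilon))$ if the iterates are bounded and their limit points satisfy second-order sufficiency. Line searches add one logarithmic factor. Related results are proved for two known smoothing functions.

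## 1 Introduction

The problem studied here is

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in\mathbb R^n,$$

with continuously differentiable, possibly nonconvex, data and $f>0$. For $k>0$ put $g_0=f^k$. Minimizing $g_0$ is equivalent to minimizing $f$. Up to a $k$-th root, the $k$-th power penalty function [19, 21] is

$$F(x,\rho)=g_0(x)+\rho\sum_{i=1}^m\max\{g_i(x),0\}^k .$$

The case $k=1$ is Zangwill's exact penalty function [22]. Smoothing methods [2, 17, 21] replace $F$ by

$$\Phi(x)=g_0(x)+\sum_{i=1}^m q(g_i(x)),\tag{1}$$

where $q$ is differentiable, so that a standard unconstrained solver can be used.

Binh and Yan [2] give such a $q$ for $k>1/2$. They minimize $\Phi$ by a quasi-Newton method, update the parameters geometrically, and obtain Fritz John conditions at limit points. They note that the speed of the scheme is decided by the inner solver, and they do not estimate it. The difficulty is that $\Phi$ becomes arbitrarily ill-conditioned as the approximation improves [16].

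In existing bounds, this ill-conditioning costs a power of the accuracy $\varepsilon$. The first-order penalty method of Lin, Ma and Xu [14] needs $\tilde O(\varepsilon^{-3})$ gradient steps for regular nonconvex constraints and $\tilde O(\varepsilon^{-5/2})$ for convex ones. Without constraints the optimal order is $\varepsilon^{-2}$ [3]. Cartis, Gould and Toint [4] and Zuo et al. [23] attain that order with constraints by solving a subproblem built from the constraint Jacobian at every iteration. The arithmetic bound in [23] contains a term of order $\varepsilon^{-5/2}$.

The global analyses of BFGS in [8, 11, 12, 18] require convexity, and without convexity the unrestarted method can fail [7]. Vladu [20] controls the ill-conditioning of convex barriers with a different update. Closest in spirit is Luenberger's result [15] that conjugate gradients, restarted every $m+1$ steps, remove the effect of the $m$ large eigenvalues of a quadratic penalty. That analysis is local and uses exact line searches.

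We prove a global, nonconvex result of this kind for BFGS with inexact line searches (Theorem 3.2). It is applied to the following smoothing function. Put $\psi(u)=u-1-\ln u$ for $0<u\le1$ and $\psi(u)=0$ for $u\ge1$. For $0<\varepsilon\le1$, let $a\in(0,\varepsilon)$ be the unique root of $k\rho a^k+\varepsilon a=\varepsilon^2$, and define

$$q(t)=\begin{cases}0,& t\le-\varepsilon,\\ \varepsilon^2\psi(|t|/\varepsilon),&-\varepsilon\le t\le -a,\\ \rho(t+2a)^k-\rho a^k+\varepsilon^2\psi(a/\varepsilon),& t\ge -a.\end{cases}\tag{2}$$

Under the smoothness, constraint qualification and parameter conditions of Theorem 3.5, the resulting algorithm takes $O(\varepsilon^{-2})$ BFGS steps. Under the further second-order assumptions of Theorem 3.6 it takes $O(\log(1/\varepsilon))$ steps, without linear independence or strict complementarity. It uses only values and gradients of $\Phi$. We know of no earlier global bound of order $\varepsilon^{-2}$ for BFGS on a nonconvex penalty function. The constants depend on $m$, polynomially when $T=2m$.

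Several ingredients are borrowed. Joining a logarithm to a power follows Ben-Tal and Zibulevsky [1]. Hinder and Ye [10] analyze logarithmic barriers for nonconvex constraints. Determinant arguments for BFGS go back to Powell [18], and ours has the form used for the second-order perceptron [5].

Section 2 describes the smoothed function. Section 3 gives the algorithm and its complexity. Section 4 treats two other smoothing functions, including that of [2], and Section 5 concludes.

## 2 The smoothed nonlinear penalty function

Write $\bar k=\max\{1,k\}$ and $t_+=\max\{t,0\}$.

**Lemma 2.1.** *The function (2) is nonnegative, nondecreasing and $C^1$. Moreover:*

1. *$q(t)\ge\rho t_+^k-\varepsilon^2/k$, and $q(t)\to\rho t_+^k$ as $\varepsilon\to0$ with $\rho$ fixed.*
2. *The function $1/(q'+\varepsilon)$ is Lipschitz with constant $\bar k/\varepsilon^2$.*

*Proof.* On the three pieces, $q'$ equals $0$, $\varepsilon^2/|t|-\varepsilon$ and $k\rho(t+2a)^{k-1}$. These agree at the junctions by the choice of $a$. Part 1 follows from $\rho a^k\le\varepsilon^2/k$ and

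$$\min\{\varepsilon/2,(\varepsilon^2/(2k\rho))^{1/k}\}\le a<\varepsilon.\tag{3}$$

On the middle piece, $1/(q'+\varepsilon)=|t|/\varepsilon^2$. On the last piece put $u=t+2a\ge a$. Then $|q''|=|k-1|q'/u$ and $u(q'+\varepsilon)=k\rho u^k+\varepsilon u\ge\varepsilon^2$. Hence $|q''|/(q'+\varepsilon)^2\le\bar k/\varepsilon^2$. ∎

The next definition and lemma apply to any $C^1$ function $q$.

**Definition 2.2.** Let $K\ge1$ and $0<\sigma\le1$. We call $q$ *$(K,\sigma)$-regular at $t_0$ with weight $w\ge0$* if $\sqrt{1+w}\le K/\sigma$ and the following hold on the interval $|t-t_0|\le\sigma/(2\sqrt{1+w})$:

- $0\le q'\le K$;
- all difference quotients of $q'$ lie in $[(w/K-1)_+,\,K(1+w)]$.

For $L\ge1$, we say that the data are *$L$-smooth near $x$* if $\nabla g_0,\dots,\nabla g_m$ are bounded by $L$ and $L$-Lipschitz on the closed unit ball about $x$. For $M\succ0$ put $\|s\|_M=(s^TMs)^{1/2}$.

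**Lemma 2.3.** *Let the data be $L$-smooth near $x$, and let $q$ be $(K,\sigma)$-regular at $g_i(x)$ with weight $w_i$ for $i=1,\dots,m$. Put*

$$M=I+\sum_{i=1}^m w_i\nabla g_i(x)\nabla g_i(x)^T,\qquad R=\frac{\sigma}{4mKL},\qquad E=\{z:\|z-x\|_M\le R\}.$$

*Let $\Lambda\ge5mKL^2$. Then for all $z,z'\in E$, the vectors $s=z'-z$ and $y=\nabla\Phi(z')-\nabla\Phi(z)$ satisfy*

$$\|y\|_{M^{-1}}\le\Lambda\|s\|_M,\qquad y^Ts\ge\Lambda^{-1}\|s\|_M^2-\Lambda\|s\|^2.\tag{4}$$

*Proof.* If $x+h\in E$, then $\|h\|\le R$ and

$$\sqrt{1+w_i}\,|g_i(x+h)-g_i(x)|\le LR+\frac K\sigma\cdot\frac{LR^2}2\le\frac\sigma2 .$$

So $g_i(E)$ lies in the interval of Definition 2.2.

Let $b_i=\int_0^1\nabla g_i(z+us)\,du$. Then $q'(g_i(z'))-q'(g_i(z))=\chi_i b_i^Ts$ for some $\chi_i\in[(w_i/K-1)_+,K(1+w_i)]$. Both $\nabla g_i(z)$ and $\nabla g_i(z')$ are within $L\|s\|/2$ of $b_i$. Therefore

$$y=v+Qs,\qquad Q=\sum_i\chi_ib_ib_i^T\succeq0,\qquad\|v\|\le L(1+mK)\|s\|.$$

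Since $\|b_i-\nabla g_i(x)\|\le LR$, we have $\sum_iw_i\|b_i-\nabla g_i(x)\|^2\le1$. Consequently

$$\tfrac12M-\tfrac32I\preceq\sum_iw_ib_ib_i^T\preceq2M .$$

It follows that

$$\frac{M}{2K}-\left(\tfrac32+mL^2\right)I\preceq Q\preceq3mKL^2M,$$

and (4) follows. ∎

Condition (4) permits negative curvature, and $\Lambda$ does not depend on the size of $M$.

Let $\mathcal L(x,\mu)=g_0(x)+\sum_{i=1}^m\mu_ig_i(x)$.

**Definition 2.4.** A feasible point $x$ is an *$\varepsilon$-KKT point* if some $\mu\ge0$ satisfies $\|\nabla_x\mathcal L(x,\mu)\|\le\varepsilon$ and $\mu_i|g_i(x)|\le2\varepsilon^2$ for all $i$.

For $C^2$ data, a KKT point $x^*$ satisfies *second-order sufficiency* (SOSC) if $d^T\nabla^2_{xx}\mathcal L(x^*,\mu^*)d>0$ for every multiplier $\mu^*$ and every $d\ne0$ with $\nabla g_0(x^*)^Td=0$ and $\nabla g_i(x^*)^Td\le0$ for the active $i$.

The following estimate is a form of the usual second-order error bound; compare [9].

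**Lemma 2.5.** *Let $x^*$ satisfy SOSC. Consider sequences $x\to x^*$, $\sigma\to0^+$ and bounded $\mu\ge0$ such that*

$$g_i(x)_+=O(\sigma^2),\qquad\mu_i|g_i(x)|=O(\sigma^2),\qquad\|\nabla_x\mathcal L(x,\mu)\|=O(\sigma).$$

*Then $\|x-x^*\|=O(\sigma)$ and $|g_0(x)-g_0(x^*)|=O(\sigma^2)$.*

*Proof.* It suffices to treat subsequences with $\mu\to\mu^*$. Then $\mu^*$ is a multiplier at $x^*$. Put $h=x-x^*$, $D=g_0(x)-g_0(x^*)$ and $W=\nabla^2_{xx}\mathcal L(x^*,\mu^*)$. Expanding $\mathcal L(\cdot,\mu^*)$ about $x^*$ and $\mathcal L(\cdot,\mu)$ about $x$ gives

$$D\ge\tfrac12h^TWh-O(\sigma^2)-o(\|h\|^2),$$
$$-D\ge\tfrac12h^TWh-O(\sigma^2+\sigma\|h\|)-o(\|h\|^2).$$

Suppose that $\sigma/\|h\|\to0$ and $h/\|h\|\to d$ along a subsequence. Adding the inequalities gives $d^TWd\le0$. They also give $D=O(\|h\|^2)$, so $\nabla g_0(x^*)^Td=0$. The bound on $g_i(x)_+$ gives $\nabla g_i(x^*)^Td\le0$ for active $i$. This contradicts SOSC. Thus $\|h\|=O(\sigma)$, and the two inequalities yield $D=O(\sigma^2)$. ∎

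## 3 A smoothing penalty algorithm and its complexity

Fix $0<c_1<c_2<1$, an integer $T>m$ and a number $\zeta>0$. A *cycle* from $z_0$ consists of $T$ BFGS steps with $B_0=I$:

$$z_{l+1}=z_l+s_l,\qquad s_l=-\alpha_lB_l^{-1}u_l,\qquad B_{l+1}=B_l-\frac{B_ls_ls_l^TB_l}{s_l^TB_ls_l}+\frac{y_ly_l^T}{y_l^Ts_l}.$$

Here $u_l=\nabla\Phi(z_l)$ and $y_l=u_{l+1}-u_l$. The cycle ends early if some $u_l=0$. Any $\alpha_l>0$ with the following properties is allowed.

- **(W1)** $\Phi(z_{l+1})\le\Phi(z_l)+c_1u_l^Ts_l$.
- **(W2)** $u_{l+1}^Ts_l\ge c_2u_l^Ts_l$.
- **(W3)** Whenever $\zeta\le t\le\|s_l\|$, some point of the segment $[z_l,z_{l+1}]$ at distance between $t/2$ and $t$ from $z_l$ has value at most $\Phi(z_l)$.

The Wolfe conditions (W1) and (W2) keep $B_l$ positive definite. Condition (W3) holds, for example, if $\Phi\le\Phi(z_l)$ on the segment.

All three conditions are met by the usual *bisection search* [13] when its first trial step has length $\zeta$. In this search, a trial violating (W1) becomes the upper end of a bracket. A trial violating only (W2) becomes the lower end, which is initially $0$. The step is doubled until an upper end exists, and the bracket is bisected afterwards. The search terminates when $\Phi$ is $C^1$ and bounded below.

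A cycle is *successful* if it lowers $\Phi$ by at least $\zeta$. Let $\Phi_j$ denote (1)–(2) with parameters $\rho_j,\varepsilon_j$.

**Algorithm 3.1**

*Step 1.* Choose $x^0$, a tolerance $\bar\varepsilon\ge0$, and $\varepsilon_0\in(0,1]$, $\rho_0>0$, $\eta\in(0,1)$, $N\ge1$, $\kappa>0$. Set $j=0$.

*Step 2.* Starting from $x^j$, run consecutive cycles on $\Phi_j$ with $\zeta=\kappa\varepsilon_j^2$ until one is unsuccessful. Let $x^{j+1}$ be the starting point of that cycle.

*Step 3.* If $\varepsilon_j\le\bar\varepsilon$, return $x^{j+1}$. Otherwise put $\rho_{j+1}=N\rho_j$ and $\varepsilon_{j+1}=\eta\varepsilon_j$, increase $j$, and repeat Step 2.

Step 2 is finite because $\Phi_j\ge0$.

**Lemma 3.1.** *Let $\varphi(t)=\Phi(z+te)$ and $\gamma=-\varphi'(0)>0$. Suppose that $\varphi'<-c_2\gamma$ on $[0,t_*)$. Then every Wolfe step along $e$ lowers $\Phi$ by at least $c_1\gamma t_*$. The bisection search with first trial $t_0$ evaluates a point that lowers $\Phi$ by at least $c_1\gamma t_*/2$ within $2+|\log_2(t_0/t_*)|$ trials.*

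*Proof.* Every $t<t_*$ satisfies (W1) and violates (W2). This proves the first claim. If $t_0<t_*$, doubling reaches $[t_*/2,t_*)$. Otherwise the step is halved until (W1) first holds, which happens at some $t\ge t_*/2$. ∎

The next theorem is the main estimate. Its proof shows that a step with little progress must point along a direction of large curvature, and that the matrix then records this curvature. Since there are only $m$ such directions, this cannot happen $T$ times in a row.

**Theorem 3.2.** *Let $\Phi$ be any $C^1$ function on $\mathbb R^n$. Let $M\succeq I$ with $\operatorname{rank}(M-I)\le m$. Suppose that (4) holds on $E=\{z:\|z-z_0\|_M\le R\}$, where $\Lambda\ge\max\{4/c_1,1/(1-c_2)\}$. Put*

$$\tau=(24\Lambda^4)^{-T/(T-m)},\qquad\omega=\frac{\tau}{8\Lambda^5T}.$$

*If $\|\nabla\Phi(z_0)\|_{M^{-1}}\ge R$ and $\zeta\le R/(2\|M\|^{1/2})$, then every cycle from $z_0$ lowers $\Phi$ by more than $\omega^2R^2$.*

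*Proof.* BFGS commutes with linear changes of variables. Pass to the variables $M^{1/2}z$, keep the same letters, and write $|\cdot|$ for the new Euclidean and spectral norms. Now $E$ is a ball and $B_0=M^{-1}\preceq I$. At most $m$ eigenvalues of $B_0$ differ from $1$, and (4) reads

$$|y|\le\Lambda|s|,\qquad y^Ts\ge\Lambda^{-1}|s|^2-\Lambda s^TB_0s.\tag{5}$$

Since $B_is_i=-\alpha_iu_i$, there are numbers $\beta_i>0$ such that

$$B_l=A_l-\sum_{i<l}\beta_iu_iu_i^T,\qquad\text{where}\quad A_l=B_0+\sum_{i<l}\frac{y_iy_i^T}{y_i^Ts_i}.\tag{6}$$

Suppose that the cycle lowers $\Phi$ by at most $\omega^2R^2$. Put

$$G=|u_0|\ge R,\qquad\theta=\Lambda^2\sqrt T\,\omega,\qquad A=2\Lambda^3T .$$

Note that $\theta\sqrt T=\tau/(8\Lambda^3)\le1/4$. We prove by induction that every step $l<T$ is taken and satisfies

$$s_l^TA_ls_l\le\tau|s_l|^2,\qquad y_l^Ts_l\ge\frac{|s_l|^2}{2\Lambda},\qquad|s_l|^2\le\Lambda^2\big(\Phi(z_l)-\Phi(z_{l+1})\big).\tag{7}$$

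Assume (7) for all earlier steps.

*(a) The gradient is nearly constant.* By the Cauchy–Schwarz inequality,

$$\sum_{i<l}|s_i|\le\Lambda\sqrt T\omega R\le R/2 .$$

So $z_0,\dots,z_l$ lie within $R/2$ of $z_0$. By (5), $|u_i-u_{i'}|\le\theta G\le G/4$ for $i,i'\le l$. In particular $u_l\ne0$, and step $l$ is taken.

For $i<l$ we have $|y_i|^2/y_i^Ts_i\le2\Lambda^3$. Hence $|B_l|\le|A_l|\le A$. Test $B_l\succ0$ in (6) on the unit vector $u_0/G$. Since $u_i^Tu_0/G\ge3G/4$, we obtain

$$\sum_{i<l}\beta_i\le2A/G^2.\tag{8}$$

*(b) The slope is small.* Put $e=s_l/|s_l|$, $\gamma=-u_l^Te$ and $\varphi(t)=\Phi(z_l+te)$. By (5), Lemma 3.1 applies with $t_*=\min\{\gamma/\Lambda^2,R/2\}$. In particular $c_1\gamma t_*/2\le\omega^2R^2$. For either value of $t_*$ this implies

$$\gamma\le\Lambda^2\omega R\le\theta G/\sqrt T.\tag{9}$$

*(c) The matrix $A_l$ is small along the step.* The vector $B_le$ is a negative multiple of $u_l$. Therefore

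$$e^TB_le=|B_le|\,\gamma/|u_l|\le2A\theta/\sqrt T.\tag{10}$$

Also $|u_i^Te|\le\gamma+\theta G\le2\theta G$ for $i<l$. By (6), (8) and (10),

$$e^TA_le\le\frac{2A\theta}{\sqrt T}+8A\theta^2=4\Lambda^3\theta\sqrt T\,\big(1+4\theta\sqrt T\big)\le\tau .$$

This is the first part of (7).

*(d) The curvature along the step is positive.* We now have $e^TB_0e\le\tau\le1/(2\Lambda^2)$. So (5) gives

$$\varphi'(t)\ge-\gamma+\frac t{2\Lambda}\qquad(0\le t\le R/2).\tag{11}$$

Hence $\varphi(t)>\varphi(0)$ for $4\Lambda\gamma<t\le R/2$. By (9), $4\Lambda\gamma<R/4$.

The displacement $(R/2)e$ has length at least $\zeta$ in the original variables. If $|s_l|\ge R/2$, condition (W3) would give $t\in[R/4,R/2]$ with $\varphi(t)\le\varphi(0)$, which is impossible. Thus $|s_l|<R/2$, and descent forces $|s_l|\le4\Lambda\gamma$.

The second part of (7) follows from (11). The third follows from (W1), because

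$$c_1\gamma|s_l|\ge c_1|s_l|^2/(4\Lambda)\ge|s_l|^2/\Lambda^2 .$$

The induction is complete.

*(e) There cannot be $T$ such steps.* Put $C_l=A_l+\tau I$. By the Cauchy–Schwarz inequality and (7),

$$\frac{\det C_{l+1}}{\det C_l}=1+\frac{y_l^TC_l^{-1}y_l}{y_l^Ts_l}\ge\frac{y_l^Ts_l}{s_l^TC_ls_l}\ge\frac1{4\Lambda\tau}.$$

On the other hand, $C_T$ is bounded above by $(1+\tau)I$ plus $T$ positive semidefinite rank-one matrices of norm at most $2\Lambda^3$. Therefore

$$\det C_T\le(1+\tau)^n(3\Lambda^3)^T.$$

The eigenvalues of $B_0$ give $\det C_0\ge(1+\tau)^n(\tau/2)^m$. Combining the three estimates yields

$$1\le2^m(12\Lambda^4)^T\tau^{T-m}=2^{m-T}<1,$$

a contradiction. ∎

For given $K$ and $L$, take $\Lambda=\max\{5mKL^2,4/c_1,1/(1-c_2)\}$ and define

$$\kappa_0(K,L)=\Big(\frac{\omega}{4mKL}\Big)^2.$$

For $T=2m$ we have $\omega=1/(9216\,m\Lambda^{13})$. Then $1/\kappa_0$ is polynomially bounded in $m$, $K$ and $L$.

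**Corollary 3.3.** *Under the assumptions of Lemma 2.3, let $\zeta\le\kappa_0(K,L)\sigma^2$. If a cycle from $x$ is unsuccessful, then some $\mu\in\mathbb R^m$ satisfies*

$$\|\nabla_x\mathcal L(x,\mu)\|\le R,\qquad|\mu_i-q'(g_i(x))|\le R\sqrt{w_i}\quad(i=1,\dots,m).$$

*Proof.* Since $\|M\|\le2mK^2L^2/\sigma^2$, we have

$$\zeta\le\omega^2R^2\le R^2\le R/(2\|M\|^{1/2}).$$

By Theorem 3.2, the vector $d=M^{-1}\nabla\Phi(x)$ satisfies $\|d\|_M<R$. Put $\mu_i=q'(g_i(x))-w_i\nabla g_i(x)^Td$. Then $\nabla_x\mathcal L(x,\mu)=d$, and both bounds follow. ∎

We return to the function (2). Let

$$\Omega=\{x:F(x,\rho_0)\le\Phi_0(x^0)+m/k\}.$$

We assume that there are $L\ge1$ and $0<\nu\le1$ such that the following hold at every $x\in\Omega$.

- **(A1)** The data are $L$-smooth near $x$, and $g_i(x)\le L$ for $i=1,\dots,m$.
- **(A2)** $\|\sum_i\lambda_i\nabla g_i(x)\|\ge\nu\sum_i\lambda_i$ for all $\lambda\in\mathbb R^m_+$ supported on $\{i:g_i(x)\ge-\nu\}$.

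Assumption (A2) is the uniform extended Mangasarian–Fromovitz condition. Put $K=8L/\nu$. The parameters will satisfy

$$\varepsilon\le\nu,\qquad k\rho\min\{(L+2)^{k-1},(\varepsilon^2/K)^{k-1}\}\ge K,\qquad\kappa\le\kappa_0(K,L)/\bar k.\tag{12}$$

For $k\le1$, the requirement on $\rho$ does not involve $\varepsilon$.

**Remark 1.** These assumptions can be met in the following standard situation. Let the data be $C^2$, let $f$ be coercive, let $x^0$ be strictly feasible, and let the Mangasarian–Fromovitz condition hold at feasible points. For $\varepsilon_0\le\min_i|g_i(x^0)|$ we have $\Phi_0(x^0)=g_0(x^0)$. As $\rho_0$ grows, the compact sets $\Omega$ shrink to a set of feasible points. Thus $L$ and $\nu$ can be fixed first, then $\varepsilon_0$, and then $\rho_0$.

**Lemma 3.4.** *Assume (A1), (A2) and (12), and let $\zeta=\kappa\varepsilon^2$. If a cycle from $x\in\Omega$ is unsuccessful, then $x$ is an $\varepsilon$-KKT point with multipliers at most $K$. Moreover,*

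$$g_i(x)<-2a,\qquad\varepsilon^2/|g_i(x)|\le K/2\qquad(i=1,\dots,m).\tag{13}$$

*Proof.* Put $t_i=g_i(x)$, $\lambda_i=q'(t_i)$ and $\Sigma=\sum_i\lambda_i$.

First suppose that $\Sigma\ge K/4$. By (A2), $\|\nabla\Phi(x)\|\ge\nu\Sigma-L\ge\nu\Sigma/2$. Let $\|h\|\le\varepsilon^2/(4\bar kL\Sigma)$. Since $\lambda_i+\varepsilon\le2\Sigma$, Lemma 2.1 gives $q'(g_i(x+h))+\varepsilon\le4\Sigma$, and then

$$|q'(g_i(x+h))-\lambda_i|\le8\bar kL\Sigma^2\|h\|/\varepsilon^2 .$$

Consequently

$$\|\nabla\Phi(x+h)-\nabla\Phi(x)\|\le10m\bar kL^2\Sigma^2\|h\|/\varepsilon^2 .$$

The first step of a cycle is a steepest descent step. Lemma 3.1 applies to its unit direction with

$$t_*=\frac{(1-c_2)\nu\varepsilon^2}{20m\bar kL^2\Sigma}.\tag{14}$$

Even the smaller of the two decreases in that lemma is at least

$$\frac{c_1(1-c_2)\nu^2\varepsilon^2}{80m\bar kL^2}\ge\kappa\varepsilon^2.$$

The cycle would be successful, so $\Sigma<K/4$.

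Next, $q'(-a)=\varepsilon^2/a-\varepsilon=k\rho a^{k-1}$ is at least $K-1$. Use the first expression if $a\le\varepsilon^2/K$, and the second with (12) otherwise. It follows that $2a\le\varepsilon$ and $q'(-2a)\ge(K-2)/2$. Also $q'(L)\ge K$ by (12). Since $q'$ is monotone on each piece, $q'\ge K/4$ on $[-2a,L]$. Hence $t_i<-2a$ and $\varepsilon^2/|t_i|\le\lambda_i+\varepsilon\le K/2$. This proves (13).

Take $\sigma=\varepsilon$ and $w_i=\varepsilon^2/t_i^2$. Then $\sqrt{1+w_i}\le K/\varepsilon$. The interval of Definition 2.2 lies in $[3t_i/2,t_i/2]\subset(-\infty,-a)$. There $q'\le K$ and $\frac49w_i-1\le q''\le4w_i$, with $q''\ge0$. So $q$ is $(K,\varepsilon)$-regular at each $t_i$, and Corollary 3.3 applies.

Since $\lambda_i=\varepsilon(\sqrt{w_i}-1)_+$ and $R\le\varepsilon$, the resulting multipliers satisfy

$$-R\le\mu_i\le2\varepsilon\sqrt{w_i}=2\varepsilon^2/|t_i|\le K.$$

Replace each $\mu_i$ by its positive part. The gradient residual is then at most $(1+mL)R\le\varepsilon$. ∎

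Let $S_J$ be the total number of BFGS steps in outer iterations $0,\dots,J$.

**Theorem 3.5.** *Let $k>0$, and assume (A1) and (A2). Let $\rho_0,\varepsilon_0,\kappa$ satisfy (12), and let $N\ge\max\{1,\eta^{2-2k}\}$. Then every $x^{j+1}$ is a strictly feasible $\varepsilon_j$-KKT point, and*

$$S_J\le T\Big(J+1+\frac{\Phi_0(x^0)}{\kappa\,\varepsilon_J^2}\Big).$$

*In particular, Algorithm 3.1 returns a $\bar\varepsilon$-KKT point after $O(\bar\varepsilon^{-2})$ BFGS steps as $\bar\varepsilon\to0^+$.*

*Proof.* The condition on $N$ preserves (12). Suppose inductively that $\Phi_j(x^j)\le\Phi_0(x^0)$. By Lemma 2.1, all cycles of iteration $j$ start in $\Omega$. So Lemma 3.4 applies to $x^{j+1}$.

The root $a$ decreases when $\rho$ increases or $\varepsilon$ decreases. By (13), for both $l=j$ and $l=j+1$,

$$\Phi_l(x^{j+1})=g_0(x^{j+1})+\varepsilon_l^2\sum_i\psi\big(|g_i(x^{j+1})|/\varepsilon_l\big).\tag{15}$$

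The function $\psi$ is nonnegative and nonincreasing. Hence $\Phi_{j+1}(x^{j+1})\le\Phi_j(x^{j+1})$, which continues the induction.

If $n_j$ is the number of successful cycles in iteration $j$, then

$$\kappa\varepsilon_j^2n_j\le\Phi_j(x^j)-\Phi_j(x^{j+1}).\tag{16}$$

Summing gives $\kappa\varepsilon_J^2\sum_{j\le J}n_j\le\Phi_0(x^0)$. Each iteration has one further cycle. ∎

The same algorithm is faster on more regular problems.

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, take $\bar\varepsilon=0$ and suppose that $\{x^j\}$ is bounded. Then every limit point is a KKT point. Moreover:*

1. *If the data are $C^2$ and every limit point satisfies SOSC, then $S_J=O(J+1)=O(1+\log(1/\varepsilon_J))$.*
2. *If $f,g_1,\dots,g_m$ are convex, then $S_J=O(1/\varepsilon_J)$.*

*Proof.* The first assertion follows from the multiplier bound in Lemma 3.4.

The numbers $\Phi_j(x^{j+1})$ decrease to a limit $v$. By (13), the penalty term in (15) with $l=j$ is at most $m\varepsilon_j^2\ln(K/\varepsilon_j)$. So $g_0=v$ at every limit point. Put

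$$d_j=|g_0(x^{j+1})-v|,\qquad\Psi_j=(\Phi_j-v)/\varepsilon_j^2 .$$

From (15) and the monotonicity of $\psi$,

$$\Psi_{j+1}(x^{j+1})-\Psi_j(x^{j+1})\le\frac{d_j}{\eta^2\varepsilon_j^2},\qquad\Psi_J(x^{J+1})\ge-\frac{d_J}{\varepsilon_J^2}.$$

Divide (16) by $\varepsilon_j^2$ and sum. This gives

$$\kappa\sum_{j\le J}n_j\le\Psi_0(x^0)+\eta^{-2}\sum_{j\le J}\frac{d_j}{\varepsilon_j^2}.\tag{17}$$

In case 1, Lemma 2.5 applies to every convergent subsequence. Hence $d_j=O(\varepsilon_j^2)$.

In case 2, a limit point $x^*$ is a global minimizer. Divide the $\varepsilon_j$-KKT conditions by $kf(x^{j+1})^{k-1}$, which is bounded away from zero. Convexity of the Lagrangian of $(P)$ then gives $0\le f(x^{j+1})-f(x^*)=O(\varepsilon_j)$. Hence $d_j=O(\varepsilon_j)$.

Both claims now follow from (17). ∎

It remains to count the work inside the line searches.

**Theorem 3.7.** *Under the assumptions of Theorem 3.5, there is a constant $C$, depending on $m,k,L,\nu$ and the algorithmic parameters other than $\bar\varepsilon$, with the following property. Use the bisection search, end a cycle of iteration $j$ if a search needs more than $C(j+1)$ trials, and let each cycle return the best point evaluated. Then Theorems 3.5 and 3.6 remain valid. The number of evaluations of $\Phi_j$ and $\nabla\Phi_j$ through iteration $J$ is $O((J+1)S_J)$.*

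*Proof.* We need only verify Lemma 3.4 for these cycles.

Suppose that $\Sigma\ge K/4$. By (3) and (A1), $\ln\Sigma=O(j+1)$. Lemma 3.1 and (14) show that the required decrease occurs within $O(j+1)$ trials.

In the other case, repeat the proof of Theorem 3.2, supposing that no trial point lowers $\Phi$ by more than $\omega^2R^2$ from $\Phi(z_0)$. For the earlier steps use

$$B_{i+1}^{-1}=V_i^TB_i^{-1}V_i+\frac{s_is_i^T}{y_i^Ts_i},\qquad V_i=I-\frac{y_is_i^T}{y_i^Ts_i}.$$

By (5) and (7), $|V_i|\le1+2\Lambda^2$. Therefore $|B_l^{-1}|\le(9\Lambda^4)^T\|M\|$. The identity in (10) gives

$$\gamma\ge\frac{3R}{4A|B_l^{-1}|}.$$

Thus $\ln(R/\gamma)$ and $\ln(R/\zeta)$ are bounded above by $O(j+1)$. The trial supplied by Lemma 3.1 is reached within the allowance, so (9) and (11) still hold.

By (11), only steps shorter than $R/4$ are doubled. Hence all trials have length at most $R/2$, and there are at most $\log_2(R/\zeta)$ doublings.

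At the lower end of a bracket, $\varphi'<-c_2\gamma$. By the mean value theorem, $\varphi'>-c_1\gamma$ somewhere in the bracket. Its length is therefore at least $(c_2-c_1)\gamma/\Lambda$. So the search ends after $O(j+1)$ bisections.

For large $C$ no search is cut short, and the contradiction in Theorem 3.2 follows as before. ∎

## 4 Examples

Corollary 3.3 is not specific to (2). We apply it to two known smoothing functions, counting BFGS steps.

**Example 4.1.** Take $k=1$, $\rho\ge1$, $0<\varepsilon\le1$ and the smoothing function of Chen and Mangasarian [6],

$$q(t)=\rho\varepsilon\ln(1+e^{t/\varepsilon}).$$

Neither continuation nor a constraint qualification is needed for the following result.

**Theorem 4.1.** *Let the data be $L$-smooth near every point of $\{\Phi\le\Phi(x^0)\}$. Run cycles on this fixed $\Phi$ from $x^0$, with $\zeta=\kappa\varepsilon^2$ and $\kappa\le\kappa_0(2\rho,L)$. An unsuccessful cycle occurs within $T(1+\Phi(x^0)/(\kappa\varepsilon^2))$ steps. Its starting point $x$ is approximately stationary for the $l_1$ penalty function: some $\bar\mu\in[0,\rho]^m$ satisfies*

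$$\|\nabla_x\mathcal L(x,\bar\mu)\|\le\varepsilon,\qquad0\le\rho\,g_i(x)_+-\bar\mu_ig_i(x)\le\rho\varepsilon\quad(i=1,\dots,m).$$

*Proof.* The count follows from $\Phi\ge0$. Put

$$t_i=g_i(x),\qquad\lambda_i=q'(t_i),\qquad w_i=q''(t_i),\qquad r_i=\min\{\lambda_i,\rho-\lambda_i\}.$$

We have $0\le q'\le\rho$, $0\le q''\le\rho/(4\varepsilon)$ and $|q'''|\le q''/\varepsilon$. So $q$ is $(2\rho,\varepsilon)$-regular at $t_i$ with weight $w_i$. Since $w_i\le r_i/\varepsilon$, the multipliers of Corollary 3.3 satisfy

$$|\mu_i-\lambda_i|\le R\sqrt{r_i/\varepsilon}\le r_i+R.$$

Let $\bar\mu_i$ be the projection of $\mu_i$ onto $[\lambda_i-r_i,\lambda_i+r_i]\subset[0,\rho]$. The gradient residual is at most $(1+mL)R\le\varepsilon$. Finally,

$$\rho(t_i)_+-\bar\mu_it_i\le2r_i|t_i|\le2\rho|t_i|e^{-|t_i|/\varepsilon}\le\rho\varepsilon.\qquad∎$$

**Example 4.2.** Let $1/2<k\le1$, and let $q$ be $\rho$ times the smoothing function of Binh and Yan [2]. It vanishes for $t\le0$, and

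$$q'(t)=\begin{cases}(t/\delta)^{2k-1},&0\le t\le\varepsilon,\\ \rho(kt^{k-1}+\varepsilon/t),&t\ge\varepsilon,\end{cases}\qquad\delta=\varepsilon\big[\rho(1+k\varepsilon^{k-1})\big]^{-1/(2k-1)} .$$

Its curvature changes abruptly at $0$, and for this function we prove only a local result.

**Theorem 4.2.** *Let the data be $C^2$. Let $x^*$ be a KKT point with linearly independent active gradients, strict complementarity and SOSC. Run Algorithm 3.1 with this $q$, with $\bar\varepsilon=0$, any $N>1$ and $\eta\in(0,1)$, and $\zeta=\kappa\delta_j$. There is $\kappa_1>0$ such that, if $\kappa\le\kappa_1$ and $x^j\to x^*$, then the number of BFGS steps per outer iteration is bounded and $\|x^{j+1}-x^*\|=O(\sqrt{\delta_j})$.*

*Proof.* We have $\delta_j/\varepsilon_j\to0$, and $\delta_j/\delta_{j+1}$ is bounded. Let $j$ be large and put $x=x^{j+1}$, $\delta=\delta_j$, $\lambda_i=q'(g_i(x))$ and $\Sigma=\sum_i\lambda_i$. Constraints inactive at $x^*$ contribute nothing near $x$. The constants $C$ below are independent of $j$ and $\kappa$.

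The function $u_+^{2k-1}$ is Hölder continuous, and $|q''|\le q'/\delta$ beyond $\varepsilon_j$. Hence, for $0<\vartheta\le1$ and $\|h\|\le\vartheta\delta$,

$$\|\nabla\Phi_j(x+h)-\nabla\Phi_j(x)\|\le C\vartheta^{2k-1}(1+\Sigma).$$

Fix $b>0$. If $\|\nabla\Phi_j(x)\|\ge b(1+\Sigma)$, then Lemma 3.1 applies to the first step with $t_*=\vartheta\delta$, for a small fixed $\vartheta$. That step lowers $\Phi_j$ by at least $c_1b\vartheta\delta$. For small $\kappa_1$ this is impossible in an unsuccessful cycle. So

$$\|\nabla\Phi_j(x)\|<b(1+\Sigma).$$

Let $\mu^*$ be the multiplier at $x^*$. For $b$ small enough, linear independence gives $\lambda_i\in[\mu_i^*/2,2\mu_i^*]$ for all active $i$. Since $q'\ge k\rho_j\to\infty$ on $[\varepsilon_j,1]$, these constraints satisfy

$$c\delta\le g_i(x)=\delta\lambda_i^{1/(2k-1)}\le C\delta .$$

Here we may take $0<c\le1$ with $c\le\mu_i^*/2$ for all active $i$.

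Put $\sigma=c\sqrt\delta$. Take $w_i=1/\delta$ for active $i$ and $w_i=0$ otherwise. Then $q$ is $(K,\sigma)$-regular at every $g_i(x)$, with $K$ independent of $j$. For small $\kappa_1$, Corollary 3.3 gives bounded multipliers $\mu\ge0$, zero on the inactive constraints, with $\|\nabla_x\mathcal L(x,\mu)\|\le\sigma$.

By Lemma 2.5, $\|x-x^*\|=O(\sqrt{\delta_j})$ and $g_0(x)=g_0(x^*)+O(\delta_j)$. The constraint violations are $O(\delta_{j+1})$, so

$$\Phi_{j+1}(x^{j+1})\le g_0(x^*)+O(\delta_{j+1}),\qquad\Phi_{j+1}(x^{j+2})\ge g_0(x^*)-O(\delta_{j+1}).$$

Each successful cycle of iteration $j+1$ lowers $\Phi_{j+1}$ by at least $\kappa\delta_{j+1}$. Their number is therefore bounded. ∎

## 5 Conclusions

Under (A1), (A2) and the stated parameter conditions, the ill-conditioning of the smoothed $k$-th power penalty function (2) costs restarted BFGS no power of the accuracy. The algorithm takes $O(\varepsilon^{-2})$ steps on nonconvex problems. It takes $O(\log(1/\varepsilon))$ steps when its iterates are bounded and their limit points satisfy SOSC. The numbers of function and gradient evaluations are larger by at most a logarithmic factor.

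The analysis assumes exact arithmetic. Its constants are large, and the admissible values of $\kappa$ and $\rho_0$ depend on the data. No numerical experiments were made. We do not know whether the global bound holds for the smoothing function of [2], or whether (W3) can be removed.
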